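# Posterior Sampling Tests Itself: Generalized PTR without a Margin or a Test Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Propose-Test-Release (Redberg, Zhu and Wang, 2023) turns a data-dependent privacy loss into a worst-case guarantee, provided that someone designs a private test for that loss and pays for it. We ask how sensitive the data-dependent loss itself is. For posterior sampling, with any prior and any log-likelihood, we show that a suitable form of the Rényi loss has global sensitivity at most one. This gives one test for all such models, which looks only at the posterior of the input and needs no budget of its own. The resulting algorithm is $(\epsilon,\delta)$-differentially private on all inputs. It returns an exact posterior sample with probability at least $1-\beta$ whenever the data-dependent Rényi accountant reports $(\epsilon/2,\ e^{-\epsilon}\beta\delta)$ at the input. No private algorithm can improve the factor 2. A variant covers every mechanism whose output density is log-concave in the data, including the PATE aggregator.

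## 1 Introduction

A mechanism with no useful differential privacy (DP) guarantee may still leak very little on the dataset $X$ at hand. Posterior sampling is the standard example. Its worst-case loss is often infinite, while its data-dependent loss $\epsilon(X)$ is small whenever the posterior is concentrated.

Generalized Propose-Test-Release (PTR) exploits this by privately testing whether $\epsilon(X)\le\epsilon$, and running the mechanism only if the test passes. A test with budget $\hat\epsilon$ gives a total cost of $\epsilon+\hat\epsilon$.

The difficulty is the test. One approach computes the distance to the nearest dataset with a large loss. This is generally intractable, and it helps only when every dataset within a margin of about $\log(1/\delta)/\hat\epsilon$ changes is also good. Another approach expresses $\epsilon(X)$ through eigenvalues and Lipschitz constants and proves a sensitivity bound for each. Redberg et al. identify this case-by-case work as a weakness of their framework.

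Both approaches treat the privacy loss as an arbitrary function of the data. We ask whether it is one: *does a small privacy loss at one dataset already force a small loss at the datasets around it?* For general mechanisms it does not. For posterior sampling it does, provided the loss is measured with Rényi divergences. A record multiplies the posterior by the same likelihood factor at every dataset, so the moments that measure privacy at $X$ also control how those moments can change.

We obtain four results.

1. **Stability.** We define a *width* $W_X(h)$ that matches the data-dependent Rényi loss at $\delta=e^{-h}$ up to a factor of about 2. In every model, $h/W_X(h)$ has global sensitivity at most 1 (Theorem 4.6).
2. **A free test.** An explicit abstention probability makes every posterior sampler $(\epsilon,\delta)$-DP, and the sampler answers whenever the width at the input is at most $\epsilon$ (Theorem 4.4). There is no $\hat\epsilon$, no margin, no dependence on dimension, and no assumption of boundedness, convexity or smoothness.
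3. **Optimality.** No DP algorithm improves the factor 2 or the leading term of the required level $h$ (Theorem 4.7). In reversible models, the test also competes with every other PTR test on every dataset (Theorem 4.8).
4. **Other mechanisms.** A variant handles all mechanisms that are log-concave in the data (Theorem 4.10). Applications include non-convex losses, non-smooth generalized linear models (GLMs), and PATE without smooth sensitivity.

## 2 Related Work

**Tests for data-dependent privacy.** PTR is due to Dwork and Lei (2009). Brown et al. (2021), Liu et al. (2022) and Ramsay and Spicker (2023) combine it with the exponential mechanism by testing the distance to an unsafe dataset. Wang (2018), Redberg et al. (2023) and Asi et al. (2025) privately certify curvature for quadratic or self-concordant losses. Papernot et al. (2018) bound the smooth sensitivity of the Rényi loss of PATE. All of these spend a separate budget on the certificate, and need either a margin or a model-specific analysis. Gu and Cai (2026) optimize the release probability for a given Lipschitz score. Our concern is where such a score comes from.

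**Privacy of posterior sampling.** A bounded log-likelihood gives pure DP (McSherry and Talwar, 2007; Wang et al., 2015), and the relevant bound is its range (Durfee and Rogers, 2019; Dong et al., 2020). Unbounded cases have been treated through strong convexity (Minami et al., 2016; Gopi et al., 2022) and Rényi divergences (Geumlek et al., 2017; Zhou and Liu, 2026). These guarantees require a bound at every dataset. Ours replaces the worst-case range by an effective range under one posterior.

**Extension theorems.** Borgs et al. (2018) extend a pure DP mechanism from a subset of inputs at twice the cost, assuming privacy between all pairs in the subset. Chen et al. (2026) give an extension at an additive cost, using a dominating reference distribution and a stable depth certificate. Our hypothesis concerns one dataset and its immediate neighbors.

**Borrowed tools.** The functional $U$ below is the entropic value-at-risk of Ahmadi-Javid (2012). Giving up moment order to change measure is the idea behind the weak triangle inequality for Rényi divergence (Mironov, 2017). Durfee and Rogers (2019) use an abstention candidate with a data-dependent score. Zou (2026) uses the curvature of a log-likelihood in the histogram for a different purpose, pure DP query release.

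## 3 Preliminaries

A dataset is a finite multiset of records from $\mathcal Z$. We write $X\simeq X'$ if one is obtained from the other by adding a record. A statistic $J$ with values in $(-\infty,\infty]$ has *sensitivity at most* $\Delta$ if $J(X')\ge J(X)-\Delta$ whenever $X\simeq X'$. Throughout, $\epsilon>0$ and $\delta,\beta\in(0,1)$.

**Definition 3.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for all $X\simeq X'$ and all events $S$. It is $(\epsilon,\delta)$ *data-dependent DP at $X$* if this holds in both directions between $X$ and each of its neighbors.

Iterating gives group privacy. If $\mathcal A$ is $(\epsilon,\delta)$-DP and $X,Y$ are $r$ steps apart, then

$$\Pr[\mathcal A(X)\in S]\le e^{r\epsilon}\Pr[\mathcal A(Y)\in S]+\delta^{(r)},\qquad \delta^{(r)}:=\delta\sum_{i=0}^{r-1}e^{i\epsilon}.\tag{1}$$

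**Definition 3.2 (Posterior sampling).** A *model* consists of a measure $\pi$ on a space $\Theta$ and measurable losses $\ell_z:\Theta\to\mathbb R$. On input $X$, the mechanism samples from

$$P_X(d\theta)\propto\exp\Big(-\sum_{z\in X}\ell_z(\theta)\Big)\,\pi(d\theta).$$

We assume only that the normalizing constants are positive and finite. Temperatures and regularizers are absorbed into $\ell$ and $\pi$, so this includes every exponential mechanism with an additive score.

**Definition 3.3 (Data-dependent Rényi loss).** Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. For $h>0$, put

$$\epsilon_h(X\|X')=\inf_{\alpha>1}\Big[D_\alpha(P_X\|P_{X'})+\frac h{\alpha-1}\Big],\qquad \epsilon_h(X)=\sup_{X'\simeq X}\max\{\epsilon_h(X\|X'),\ \epsilon_h(X'\|X)\}.$$

This is the loss that the standard conversion from Rényi DP (Mironov, 2017) reports at $X$ for $\delta=e^{-h}$.

## 4 Self-Testing PTR

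Write $\Lambda_X(f)=\log\mathbb E_{P_X}e^{f}$.

**Definition 4.1 (Width).** For $h>0$, let

$$U_X(f,h)=\inf_{t>0}\frac{\Lambda_X(tf)+h}{t},\qquad W_X(h)=\sup_{z\in\mathcal Z}\big[U_X(\ell_z,h)+U_X(-\ell_z,h)\big].$$

Given $\epsilon$, let $H(X)=\sup\{h>0:W_X(h)\le\epsilon\}$, with $\sup\emptyset=0$.

Thus $W_X(h)$ is the largest length of a Chernoff interval for the loss of one record, and $e^{-H(X)}$ plays the role of a data-dependent $\delta$. We use three elementary facts, proved in Appendix A.1.

- **(F1)** $U_X(f,h)>-\infty$, and $P_X(f>U_X(f,h))\le e^{-h}$.
- **(F2)** If $U_X(\pm f,h)$ are both finite, then $-U_X(-f,h)\le\mathbb E_{P_X}f\le U_X(f,h)$.
- **(F3)** $W_X(h)$ is nondecreasing in $h$ and $W_X(h)/h$ is nonincreasing. Hence $W_X$ is continuous or identically infinite, and $W_X(h)\le\epsilon$ for every finite $h\in(0,H(X)]$.

**Example 4.2 (Bounded range).** If $\sup\ell_z-\inf\ell_z\le\epsilon$ for all $z$, letting $t\to\infty$ gives $W_X(h)\le\epsilon$ for every $h$. So $H\equiv\infty$, and the algorithm below is the usual exponential mechanism with its usual $\epsilon$.

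**Proposition 4.3 (Width and Rényi loss).** In every model,

$$W_X(h)\le\sup_{X'\simeq X}\big[\epsilon_h(X\|X')+\epsilon_h(X'\|X)\big]\le2\epsilon_h(X).$$

Conversely, if $W_X(h)<h$, then $\epsilon_h(X)\le W_X(h)/(1-W_X(h)/h)$.

The proof is in Appendix A.2. Define the release probability

$$\rho(J)=\frac{\delta}{\delta+e^{\epsilon-J}},\qquad\rho(\infty)=1 .$$

> **Algorithm 1: Self-testing PTR**
>
> 1. **Input:** dataset $X$, model $(\pi,\ell)$, budget $(\epsilon,\delta)$.
> 2. Compute $H(X)$.
> 3. With probability $\rho(H(X))$, release $\theta\sim P_X$. Otherwise output $\perp$.

**Theorem 4.4 (Privacy and utility of self-testing PTR).** In every model, Algorithm 1 is $(\epsilon,\delta)$-DP. Let $h=\epsilon+\log\frac1{\beta\delta}$. If $W_X(h)\le\epsilon$, and in particular if $\epsilon_h(X)\le\epsilon/2$, the algorithm releases an exact sample from $P_X$ with probability at least $1-\beta$.

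The next two subsections prove this.

### 4.1 The sensitivity of the privacy loss

For $X\simeq X'$ we have $dP_{X'}=e^{g-c}\,dP_X$, where $g=\pm\ell_z$ for some $z$ and $c=\Lambda_X(g)$.

**Lemma 4.5 (Change of dataset).** Suppose $W_X(h)<h$. Put $a=-U_X(-g,h)$ and $b=U_X(g,h)$, so that $b-a\le W_X(h)$. Then $a\le c\le b$, and

$$W_{X'}(h+c-b)\le W_X(h).$$

*Proof.* By (F2) and Jensen's inequality, $a\le\mathbb E_{P_X}g\le c$. Fix $0<\eta<h-W_X(h)$ and choose $s>0$ with

$$\Lambda_X(sg)+h\le s(b+\eta).\tag{2}$$

Since $\Lambda_X(sg)\ge sa$, we get $h\le s(W_X(h)+\eta)<sh$. Hence $s>1$. Jensen's inequality now gives $c\le\Lambda_X(sg)/s\le b+\eta$. As $\eta$ is arbitrary, $c\le b$.

Take any $f$ and $t>0$ with $\Lambda_X(tf)<\infty$, and set $t'=(1-1/s)t$. By Hölder's inequality and (2),

$$\Lambda_{X'}(t'f)+c=\Lambda_X(g+t'f)\le\frac{\Lambda_X(sg)}s+\Big(1-\frac1s\Big)\Lambda_X(tf)\le b+\eta-\frac hs+\Big(1-\frac1s\Big)\Lambda_X(tf).$$

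Rearranging,

$$\frac{\Lambda_{X'}(t'f)+(h+c-b-\eta)}{t'}\le\frac{\Lambda_X(tf)+h}{t}.$$

The level $h+c-b-\eta$ is positive, so $U_{X'}(f,h+c-b-\eta)\le U_X(f,h)$. Apply this to $f=\pm\ell_{z'}$ for every record $z'$, and let $\eta\to0$ using (F3). ∎

**Theorem 4.6 (Global sensitivity of the loss).** In every model:

(i) $H$ has sensitivity at most $\epsilon$.

(ii) For each $h>0$, the statistic $X\mapsto h/W_X(h)$ has sensitivity at most 1.

*Proof.* (i) There is nothing to prove if $H(X)\le\epsilon$. Otherwise, every finite $h\in(\epsilon,H(X)]$ has $W_X(h)\le\epsilon<h$. Lemma 4.5 gives

$$H(X')\ge h+c-b\ge h-\epsilon.\tag{3}$$

(ii) Let $w=W_X(h)$. There is nothing to prove if $w\ge h$. Otherwise, Lemma 4.5 and monotonicity give $W_{X'}(h-w)\le w$. By (F3),

$$\frac h{W_{X'}(h)}\ge\frac{h-w}{W_{X'}(h-w)}\ge\frac hw-1.\qquad∎$$

Part (ii) supplies, for all models at once, the private upper bound that generalized PTR asks for. The statistic

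$$R=h/W_X(h)+\mathrm{Lap}(1/\hat\epsilon)-\log(1/\delta')/\hat\epsilon$$

is $\hat\epsilon$-DP. By Proposition 4.3, $\epsilon_h(X)\le h/(R-1)_+$ with probability at least $1-\delta'$.

### 4.2 Why the test is free

Composing a test of $H$ with the release would cost $2\epsilon$. However, the number $c$ splits $[a,b]$ into two parts. The test loses at most $b-c$ and the sample loses at most $c-a$, so together they pay for the interval once.

*Proof of Theorem 4.4.* We use two properties of $\rho$:

$$\rho(J)\le\delta e^{J-\epsilon},\qquad\text{and}\qquad\log\rho,\ \log(1-\rho)\text{ are 1-Lipschitz on }\mathbb R.\tag{4}$$

Fix $X\simeq X'$. Write $H,H'$ for their scores and $\rho,\rho'$ for their release probabilities. Theorem 4.6(i) and (4) give $1-\rho\le e^\epsilon(1-\rho')$, which handles the output $\perp$. It remains to show that for $S\subseteq\Theta$,

$$\rho P_X(S)\le e^\epsilon\rho'P_{X'}(S)+\delta.\tag{5}$$

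*Case 1: $H\le\epsilon$.* Then $\rho\le\delta$ by (4).

*Case 2: $\epsilon<H<\infty$.* Apply Lemma 4.5 with $h=H$. By (3) and $b\ge c$,

$$\frac1{\rho'}=1+\frac{e^{\epsilon-H'}}\delta\le1+e^{b-c}\,\frac{e^{\epsilon-H}}\delta\le\frac{e^{b-c}}\rho .$$

Therefore $\rho'\,dP_{X'}\ge\rho\,e^{c-b}e^{g-c}\,dP_X=\rho\,e^{g-b}\,dP_X$. On $\{g\ge a\}$, the factor $e^{g-b}$ is at least $e^{-\epsilon}$. On the complement, (F1) and (4) give $\rho P_X(g<a)\le\rho e^{-H}\le\delta$. This proves (5).

*Case 3: $H=\infty$.* Then $\rho=\rho'=1$. Whenever $W_X(h)\le\epsilon<h$, Lemma 4.5 gives $g-c\ge a-b\ge-\epsilon$ on $\{g\ge a\}$. Hence

$$P_X(S)\le e^\epsilon P_{X'}(S)+e^{-h}.\tag{6}$$

Letting $h\to\infty$ proves (5).

For utility, $W_X(h)\le\epsilon$ implies $H\ge h$, so $1-\rho\le e^{\epsilon-h}/\delta=\beta$. The condition $\epsilon_h(X)\le\epsilon/2$ suffices by Proposition 4.3. ∎

**Remark (Numerical error).** By (4), using any value in $[H(X)-\eta,H(X)]$ gives $(\epsilon+\eta,\delta)$-DP. An arbitrary lower bound on $H$ is not enough, since it need not be stable.

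**Remark (Many samples).** The product $P_X^{\otimes k}$ is itself a posterior, with width $kW_X(h/k)$. One test therefore covers $k$ samples.

**Remark (Replacement).** If neighbors differ by replacing a record, use the functions $\ell_z-\ell_{z'}$ in Definition 4.1. Lemma 4.5, Theorem 4.6 and the privacy proof are unchanged. The utility condition should then be read in terms of $W_X(h)$.

### 4.3 What cannot be improved

Say that $\mathcal A$ is *$\beta$-close at $X$* if the law of $\mathcal A(X)$ is within total variation distance $\beta$ of $P_X$. The following bounds hold for all algorithms, whether or not they have the form of PTR.

**Theorem 4.7 (Lower bounds).**

(a) *The factor 2.* Let $\epsilon<2\epsilon_0$. There are $\beta,\delta>0$ and a finite model in which no $(\epsilon,\delta)$-DP algorithm is $\beta$-close at every $X$ with $\sup_h\epsilon_h(X)\le\epsilon_0$.

(b) *The level.* Let $r$ be a positive integer with $\delta^{(r)}\le1/8$, and let $0<h<\epsilon r$. There is a finite model in which no $(\epsilon,\delta)$-DP algorithm is $\frac12$-close at every $X$ with $W_X(h)\le\epsilon$.

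(c) *The need for moments.* Let $\delta^{(2)}\le1/8$ and $\delta_0>0$. There is a finite model in which no $(\epsilon,\delta)$-DP algorithm is $\frac12$-close at every $X$ where posterior sampling is $(0,\delta_0)$ data-dependent DP.

The proofs are packing arguments, given in Appendix A.3. The largest $r$ allowed in (b) has $\epsilon r=\log(1/\delta)-O_\epsilon(1)$, which matches the leading term of $h$ in Theorem 4.4. Part (c) shows that the original $(\epsilon(X),\delta)$ notion of Redberg et al. admits no margin-free theorem, at any constant factor.

There is also a comparison on each individual dataset. Call $\mathcal A$ a *wrapper* if $\Pr[\mathcal A(X)\in S]\le P_X(S)$ for all $X$ and all $S\subseteq\Theta$. Generalized PTR is a wrapper, whatever its test. Call a model *reversible* if each record $z$ has a partner $\bar z$ with $\ell_z+\ell_{\bar z}$ constant. Binary classification with the 0–1 loss is an example: flip the label.

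**Theorem 4.8 (Comparison with every test).** Let $r\ge1$ satisfy $\delta^{(r)}\le1/8$. Suppose the model is reversible, or $X$ contains $r$ copies of every record. If some $(\epsilon,\delta)$-DP wrapper releases at $X$ with probability at least $1/2$, then for all $h>0$,

$$W_X(h)\le2\epsilon+2(h+\log8)/r .$$

The proof is in Appendix A.4. Under these conditions, wherever any test succeeds with total budget $\epsilon$, Algorithm 1 succeeds with budget $(4+o(1))\epsilon$. Here $\delta\to0$ with $\epsilon,\beta$ fixed, and the $o(1)$ depends on neither the model nor the dataset.

### 4.4 Beyond posterior sampling

Let $P_X$ now be the output law of an arbitrary mechanism. The following is a form of the composition argument of Redberg et al.

**Lemma 4.9.** Let $J$ have sensitivity at most $\hat\epsilon$. Suppose that $J(X)>\epsilon$ implies $P_X(S)\le e^\epsilon P_{X'}(S)+e^{-J(X)}$ for all $S$ and all $X'\simeq X$. Then Algorithm 1 with $J$ in place of $H$ is $(\epsilon+\hat\epsilon,\delta)$-DP.

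*Proof.* By (4), both $\rho$ and $1-\rho$ change by a factor of at most $e^{\hat\epsilon}$. If $J(X)\le\epsilon$, then $\rho\le\delta$. Otherwise, $\rho P_X(S)\le e^{\epsilon+\hat\epsilon}\rho'P_{X'}(S)+\rho e^{-J(X)}$, and the last term is at most $\delta$. ∎

Suppose the mechanism sees $X$ through a vector $w(X)$, such as its histogram. Let $\mathcal U=-\mathcal U$ contain $w(X')-w(X)$ for all $X\simeq X'$. Call the mechanism *log-concave* if it is defined for every vector $w$, with a positive density $p_w(y)$ whose logarithm is concave **in $w$** for each $y$.

This class is closed under adaptive composition, because log-densities add. It contains full-batch noisy gradient descent with all iterates released, even for non-convex losses and unclipped gradients. Indeed, given the past, each iterate is Gaussian with a mean that is affine in the histogram.

Define

$$K_w(t)=\sup_{u\in\mathcal U}D_2(p_w\|p_{w+tu}),\qquad J(w)=\tfrac12\sup_{t\ge0}\big[t\epsilon-K_w(t)\big].$$

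This score examines one change repeated $t$ times. It never searches over combinations of different changes.

**Theorem 4.10 (Log-concave mechanisms).** For every log-concave mechanism, $J(w(X))$ has sensitivity at most $3\epsilon/2$. Algorithm 1 with this score is $(5\epsilon/2,\delta)$-DP.

*Proof.* Write $\psi_w=\log p_w$. Fix $t\ge1$ and put $a_u=(\psi_w-\psi_{w+tu})/t$. Then $\mathbb E_{p_w}e^{ta_u}\le e^{K_w(t)}$ for all $u\in\mathcal U$. Concavity gives

$$\psi_w-a_u\le\psi_{w+u}\le2\psi_w-\psi_{w-u}\le\psi_w+a_{-u}.\tag{7}$$

Now let $t\ge3$ and $v\in\mathcal U$. The point $w+u+(t-3)v$ is the convex combination of $w+tu$, $w+tv$ and $w$ with weights $\frac1t,\frac{t-3}t,\frac2t$. Hence $\psi_{w+u+(t-3)v}\ge\psi_w-a_u-(t-3)a_v$. By (7) and Hölder's inequality,

$$\int\frac{p_{w+u}^2}{p_{w+u+(t-3)v}}\le\mathbb E_{p_w}\exp\big(2a_{-u}+a_u+(t-3)a_v\big)\le e^{K_w(t)}.$$

So $K_{w+u}(t-3)\le K_w(t)$. Values $t<3$ contribute at most $3\epsilon/2$ to $J(w)$, and $J\ge0$ everywhere. It follows that $J(w+u)\ge J(w)-3\epsilon/2$.

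If $J(w)>\epsilon$, its supremum can be restricted to $t\ge1$. By (7) and Markov's inequality,

$$\Pr_{p_w}[\psi_w-\psi_{w+u}>\epsilon]\le\inf_{t\ge1}e^{K_w(t)-t\epsilon}=e^{-2J(w)}\le e^{-J(w)}.$$

Lemma 4.9 now applies. ∎

## 5 Applications

In this section $h=\epsilon+\log\frac1{\beta\delta}$, and "answers" means releases with probability at least $1-\beta$. Proofs are in Appendix B.

### 5.1 Linear regression and non-convex losses

Privacy is already settled by Theorem 4.4, so only a utility calculation remains.

**Corollary 5.1 (Linear regression).** Let $\ell_{(x,y)}(\theta)=\frac\gamma2(y-x^\top\theta)^2$ and $\pi=\mathcal N(0,(\gamma\lambda)^{-1}I)$. Let $\theta^*$ be the ridge solution on $X$. For a possible record $(x,y)$, put $\tau=x^\top(\lambda I+\sum_ix_ix_i^\top)^{-1}x$ and $m=y-x^\top\theta^*$. Algorithm 1 answers if

$$\sup_{(x,y)\in\mathcal Z}\Big[2\sqrt{(2\gamma m^2\tau+\tau^2)h}+\tau h\Big]\le\epsilon .$$

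The condition uses the true leverage and residual of each possible record. The OPS-PTR algorithm of Redberg et al. instead spends half its budget on noisy bounds for an eigenvalue and a Lipschitz constant.

**Corollary 5.2 (Isoperimetry at one dataset).** Let every $\ell_z$ be $G$-Lipschitz on $\mathbb R^d$, not necessarily convex. Suppose $P_X$ satisfies the log-Sobolev inequality $\mathrm{Ent}(f^2)\le\frac2\kappa\mathbb E\|\nabla f\|^2$. Then Algorithm 1 answers at $X$ if $2G\sqrt{2h/\kappa}\le\epsilon$.

This is the dimension-free rate known under $\kappa$-strong convexity at every dataset. Here the hypothesis concerns only the input, and privacy holds even if it is false.

### 5.2 Generalized linear models

For convex GLMs, the supremum over records can be replaced by an eigenvalue.

**Theorem 5.3.** Let $\pi$ be a nondegenerate Gaussian. Let $\ell_{(x,y)}(\theta)=\phi_y(x^\top\theta)$, where $\|x\|\le1$ and each $\phi_y$ is convex and $G$-Lipschitz. Let $\sigma(X)^2$ be the largest eigenvalue of the covariance of $P_X$. Then $1/(G\sigma(X))$ has sensitivity at most 4, in every dimension. Algorithm 1 with the score

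$$J(X)=\frac{\epsilon}{4G\sigma(X)}-2$$

is $(2\epsilon,\delta)$-DP, and it answers if $4G\sigma(X)(h+2)\le\epsilon$.

This covers hinge and quantile losses, to which Hessian-based tests do not apply. The score may be capped at $h$, and it can then be estimated from posterior samples. An estimate that lies within $\eta$ below the capped score, except with probability $\delta_1$, gives $(2\epsilon+\eta,\ \delta+(1+e^{2\epsilon+\eta})\delta_1)$-DP.

### 5.3 PATE

Consider $T$ fixed queries with vote counts $n_1,\dots,n_T$. Each is answered by the argmax of $n_i+\mathcal N(0,\sigma_1^2I)$, whose law we denote by $p_{n_i}$. A record affects one teacher, so it moves at most one vote in each query.

**Theorem 5.4.** This mechanism is log-concave, with

$$K(t)=\sum_{i=1}^T\max_{j,k}D_2\big(p_{n_i}\,\|\,p_{n_i+t(e_j-e_k)}\big).$$

Let $q_i=1-\max_jp_{n_i}(j)$ and $V=\sum_i\sqrt{q_i}$. There is an absolute constant $C$ such that the $(5\epsilon/2,\delta)$-DP algorithm of Theorem 4.10 answers all $T$ queries if $C(\sqrt{Vh}+h)/\sigma_1\le\epsilon$.

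Each label probability is a one-dimensional integral, and the score is a one-dimensional concave maximization. The test needs neither the smooth sensitivity of the loss nor a private upper bound on it.

## 6 Limitations and Future Work

Our results remove the model-specific privacy analysis, but they do not make the test efficient in every model. Computing $H$ requires exponential moments and a supremum over records. If one possible record has an unbounded effect on the posterior, the width is infinite, as is the Rényi loss.

The factor 2 is optimal over all models, but a tailored test can do better in a particular model with ample data. Theorem 5.3 pays $h$ where Gaussian tails would give $\sqrt h$. For log-concave mechanisms, the score looks along rays and not only at immediate neighbors, and we do not know whether $5/2$ is the best constant.

## 7 Conclusion

The data-dependent Rényi loss of posterior sampling controls its own sensitivity. A bound at one dataset can therefore be converted into worst-case DP, by the same test in every model, at the optimal factor of 2.

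## A Omitted proofs in Section 4

### A.1 Facts (F1)–(F3)

Choose $M$ with $P_X(f\ge-M)\ge e^{-h}$. Then $\Lambda_X(tf)+h\ge-tM$ for all $t>0$, so $U_X(f,h)\ge-M$. For $u>U_X(f,h)$, some $t>0$ satisfies $\Lambda_X(tf)+h<tu$. Markov's inequality gives $P_X(f\ge u)\le e^{-h}$, and letting $u$ decrease proves (F1).

In (F2), finiteness gives exponential moments on both sides, so $f$ is integrable. Jensen's inequality gives the two bounds.

For (F3), the function $h\mapsto U_X(f,h)+U_X(-f,h)$ is either identically infinite or finite everywhere. In the finite case it is nonnegative by (F2). It is also nondecreasing and concave, being a sum of infima of increasing affine functions. Its ratio to $h$ is therefore nonincreasing. Both monotonicity properties pass to the supremum over records. ∎

### A.2 Proof of Proposition 4.3

With $dP_{X'}=e^{g-c}dP_X$, the definitions give

$$\epsilon_h(X\|X')=c+U_X(-g,h),\qquad\epsilon_h(X'\|X)=\inf_{s>1}\frac{\Lambda_X(s(g-c))+h}{s-1}.$$

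The last numerator is positive by Jensen's inequality. Replacing $s-1$ by $s$ thus gives $\epsilon_h(X'\|X)\ge U_X(g,h)-c$. Add the two expressions, and let $X'$ range over the datasets obtained by adding one record. This proves the first claim.

For the converse, put $w=W_X(h)<h$. Lemma 4.5 gives $\epsilon_h(X\|X')=c-a\le w$. The exponent $s$ in (2) satisfies $1/s\le(w+\eta)/h$, so

$$\epsilon_h(X'\|X)\le\frac{b+\eta-c}{1-1/s}\le\frac{w+\eta}{1-(w+\eta)/h}.$$

Let $\eta\to0$. ∎

### A.3 Proof of Theorem 4.7

In each construction $\mathcal Z=[N]$, and $X_j$ consists of $r$ copies of $j$. Some $j\in[N]$ has $\Pr[\mathcal A(\emptyset)=j]\le1/N$. For this $j$, (1) gives

$$\Pr[\mathcal A(X_j)=j]\le e^{\epsilon r}/N+\delta^{(r)}.\tag{8}$$

**(a)** Fix $\gamma\in(\epsilon/2,\epsilon_0)$ and a small $\eta\in(0,1/2)$. Take $N=\lceil e^{2\gamma r}\rceil$ and $\Theta=\{0,1,\dots,N\}$. Set $\ell_z(0)=0$, $\ell_z(z)=-\gamma$, and $\ell_z=\gamma$ elsewhere. Let $\pi(0)=e^{\gamma r}/\eta$ and $\pi(j)=1$ for $j\ge1$.

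At $X_j$, the point $0$ has weight $e^{\gamma r}/\eta$ and the point $j$ has weight $e^{\gamma r}$. The others have total weight $(N-1)e^{-\gamma r}\le e^{\gamma r}$. So $P_{X_j}(0)\ge1-2\eta$ and $P_{X_j}(j)\ge\eta/2$.

For any neighbor of $X_j$ we have $|g|\le\gamma$ and $g(0)=0$, so $e^c\in[1-2\eta,\ 1+2\eta e^\gamma]$. Choose $\eta$, independently of $r$, so that $|g-c|\le\epsilon_0$. Then $\epsilon_h(X_j)\le\epsilon_0$ for all $h$.

With $\beta=\eta/4$, closeness and (8) require $\eta/4\le e^{-(2\gamma-\epsilon)r}+\delta^{(r)}$. This fails if we take $r$ large and then $\delta$ small.

**(b)** Take $N>8e^{\epsilon r}$, $\Theta=[N]$, a uniform prior, and $\ell_z(\theta)=\gamma\mathbf 1[\theta\ne z]$. The right side of (8) is less than $1/4$. For large $\gamma$ we have $P_{X_j}(j)\ge1-Ne^{-\gamma r}\ge3/4$. So no $(\epsilon,\delta)$-DP algorithm is $\frac12$-close at every $X_j$.

It remains to bound the width. Up to a sign and an additive constant, each $\ell_z$ equals $\gamma\mathbf 1_B$ for a set $B$ that excludes $j$. Letting $t\to\infty$ gives $U_{X_j}(-\gamma\mathbf 1_B,h)\le0$. For fixed $t\in(h/\epsilon,r)$,

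$$U_{X_j}(\gamma\mathbf 1_B,h)\le\frac{\log(1+Ne^{-\gamma(r-t)})+h}{t}.$$

This is less than $\epsilon$ for large $\gamma$.

**(c)** Use the model of (b) with $r=2$. At $X_j$ and at each of its neighbors, the posterior gives $j$ mass at least $1-Ne^{-\gamma}$. For large $\gamma$, these posteriors are within total variation distance $\delta_0$ of one another. The contradiction in (b) applies unchanged. ∎

The same datasets show that some structure on the mechanism is necessary. Deterministic plurality voting has zero Rényi loss at each $X_j$ with $r=2$, yet (8) prevents a private algorithm from reproducing it there.

### A.4 Proof of Theorem 4.8

Let $Q(S)=\Pr[\mathcal A(X)\in S]$ for $S\subseteq\Theta$, so that $Q(\Theta)\ge1/2$. Fix $z$, let $M$ be a median of $\ell_z$ under $Q/Q(\Theta)$, and let $f=\pm(\ell_z-M)$. Then $Q(f\le0)\ge1/4$.

By hypothesis, some dataset $Y$ that is $r$ steps from $X$ has $dP_Y\propto e^{rf}dP_X$. Group privacy and the wrapper property give

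$$\tfrac18e^{-\epsilon r}\le P_Y(f\le0)\le e^{-\Lambda_X(rf)}.$$

Hence $U_X(f,h)\le\epsilon+(h+\log8)/r$. Adding the bounds for the two signs cancels $M$. ∎

## B Omitted proofs in Section 5

### B.1 Corollaries 5.1 and 5.2

Under $P_X$, the residual $y-x^\top\theta$ has law $\mathcal N(m,\tau/\gamma)$. Let $f=\ell_{(x,y)}-\mathbb E\ell_{(x,y)}$. For $t\tau<1$,

$$\Lambda_X(tf)=\frac{-t\tau-\log(1-t\tau)}2+\frac{\gamma m^2\tau t^2}{2(1-t\tau)}.$$

Put $v=\gamma m^2\tau+\tau^2/2$. The expression is at most $vt^2/(2(1-t\tau))$ for $t>0$, and at most $vt^2/2$ for $t<0$. Optimizing gives $U_X(f,h)\le\sqrt{2vh}+\tau h$ and $U_X(-f,h)\le\sqrt{2vh}$. This proves Corollary 5.1.

For Corollary 5.2, Herbst's argument (Ledoux, 2001, Chapter 5) gives $\Lambda_X(t(f-\mathbb Ef))\le t^2G^2/(2\kappa)$ for every $G$-Lipschitz $f$. Hence $W_X(h)\le2G\sqrt{2h/\kappa}$. ∎

### B.2 Proof of Theorem 5.3

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A real log-concave variable $Y$ with mean 0 and variance 1 satisfies $\Pr[|Y|>u]\le e^{1-u}$ (Lovász and Vempala, 2007).

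So $|Y|$ is stochastically dominated by $1+\mathrm{Exp}(1)$, whose fourth moment is 65. It follows that

$$\mathrm{Var}(Y^2)\le64,\qquad\log\mathbb Ee^{|Y|/2}\le\log(2\sqrt e)<2.\tag{9}$$

*Sensitivity.* For $s\in[0,1]$, let $P_s\propto e^{-s\ell_z}P_X$. This distribution is log-concave, and its Gaussian tails justify differentiating moments in $s$. Let $\sigma_s^2$ be the top eigenvalue of its covariance. For a unit vector $v$, put $V_s=\mathrm{Var}_s(v^\top\theta)$. Then

$$\frac{dV_s}{ds}=-\mathrm{Cov}_s\big((v^\top\theta-\mathbb E_sv^\top\theta)^2,\ \ell_z\big).$$

We have $\mathrm{Var}_s(\ell_z)\le G^2\mathrm{Var}_s(x^\top\theta)\le G^2\sigma_s^2$. Cauchy–Schwarz and (9) give $|dV_s/ds|\le8V_sG\sigma_s$. Integrating and maximizing over $v$,

$$|\log\sigma_{s'}-\log\sigma_s|\le4G\int_s^{s'}\sigma_u\,du\qquad(s<s').$$

Thus $\sigma_s$ is Lipschitz in $s$, and $|d(1/\sigma_s)/ds|\le4G$ almost everywhere. This proves the sensitivity bound, and shows that $J$ has sensitivity at most $\epsilon$.

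*Privacy.* If $\bar\theta$ is the posterior mean, then $|\ell_z(\theta)-\ell_z(\bar\theta)|\le G|x^\top(\theta-\bar\theta)|$. Taking $t=1/(2G\sigma(X))$ and using (9) gives $W_X(h')\le4G\sigma(X)(h'+2)$ for every $h'>0$. So $J(X)>\epsilon$ implies $W_X(J(X))\le\epsilon<J(X)$. Inequality (6) then supplies the hypothesis of Lemma 4.9.

The utility condition is exactly $J(X)\ge h$. ∎

### B.3 Proof of Theorem 5.4

The set $C_j$ on which coordinate $j$ is largest is convex. The function $(n,x)\mapsto e^{-\|x-n\|^2/2\sigma_1^2}\mathbf 1_{C_j}(x)$ is therefore log-concave. By Prékopa's theorem, so is $n\mapsto p_n(j)$. Rényi divergence is additive over independent queries, which gives the formula for $K$.

Fix one query and $j\ne k$. Let $N,N'$ be the Gaussians centered at $n$ and $n+t(e_j-e_k)$, and let $p,p'$ be their label laws. Assume $\mu:=\sqrt2t/\sigma_1\le1$, and put $R=dN/dN'$. Then $\mathbb E_{N'}R^2=e^{\mu^2}$. Under $N$, we have $\log R=\mu\xi+\mu^2/2$ with $\xi$ standard normal.

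Call the most likely label under $p$ label 1. Put $B=C_1^c$ and $q=N(B)$. We claim that $D_2(p\|p')=O(\mu^2\sqrt q)$.

If $q>1/2$, the claim follows from $D_2(p\|p')\le D_2(N\|N')=\mu^2$. Otherwise, Cauchy–Schwarz gives $p'_1\ge p_1^2e^{-\mu^2}\ge1/(4e)$. Let $I=\mathbb E_{N'}[(R-1)^2\mathbf 1_B]$. Applying Cauchy–Schwarz on each cell inside $B$, and on $B$ itself,

$$D_2(p\|p')\le\sum_l\frac{(p_l-p'_l)^2}{p'_l}\le(1+4e)I .$$

Since $e^x+e^{-x}-2\le x^2e^{|x|}$, one more application gives

$$I=\mathbb E_N[(R+R^{-1}-2)\mathbf 1_B]\le\mu^2\sqrt q\,\Big(\mathbb E\,(|\xi|+1)^4e^{2|\xi|+2}\Big)^{1/2}.$$

This proves the claim.

Summing over queries, $K(t)\le C'Vt^2/\sigma_1^2$ for $t\le\sigma_1/\sqrt2$, where $C'$ is an absolute constant. Take $t=\sigma_1\min\{1/\sqrt2,\sqrt{h/V}\}$. Then $K(t)\le C'h$, so $J\ge h$ whenever $\epsilon\ge(2+C')h/t$. This holds under the stated condition with $C=\sqrt2(2+C')$. ∎
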